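# Exploration Makes the Long-Run Value of Every POMDP Computable

Claude

*Autonomous unpublished manuscript*

## Abstract

An exploration-conscious agent seeks the best policy given that a fixed mechanism, such as $\epsilon$-greedy exploration, will perturb its actions. Shani, Efroni and Mannor asked whether this criterion is easier to solve than the ordinary one. We show that under partial observation it turns an undecidable problem into a decidable one. No algorithm approximates the optimal long-run average reward of finite POMDPs. With exploration at any positive rate, we prove that it can be approximated in exponential time for **every** finite POMDP, and that the problem is EXPTIME-complete. No ergodicity or observability is assumed. We also prove that the $N$-step value is within $O(\log N)$ of $N$ times the long-run value, and that this order is attained. The same bound holds for zero-sum games with public signals, where without exploration the long-run value need not exist.

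## 1. Introduction

Reinforcement Learning (RL) agents often keep exploring at a fixed rate for as long as they act. Shani et al. (2019) studied the criterion suited to such an agent, in which a policy is evaluated together with the noise added to it. They showed that the solution is biased but less sensitive to errors, and left open whether it is easier to find.

For finite, fully observed Markov Decision Processes (MDPs), both criteria are solved by linear programming. For Partially Observable MDPs (POMDPs), much more is at stake. Approximating the optimal average reward is undecidable (Madani et al., 2003), and against an adversary the average value may fail to converge (Ziliotto, 2016). Known positive results restrict the environment. Yet an agent cannot choose its environment, whereas it can choose to explore.

One might expect exploration to help by making the agent's belief forget its past. In general it does not. Imagine a ball hidden under one of $k$ cups, and an agent whose actions permute the cups. Random actions make the position of the ball ergodic. The agent sees its own actions, however, so its belief is a permutation of its prior forever. We prove that, under exploration, memory of this kind is the only kind that lasts, and that it can be handled algorithmically.

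The contributions are:

- We show that in every finite POMDP, exploration drives the belief exponentially fast to a computable set. On this set the belief is a mixture with constant weights (Section 3.1).
- We prove that the long-run value exists, with a sharp convergence rate, for all POMDPs and all zero-sum games with public signals. Discounted-optimal policies are nearly optimal for all long horizons (Theorem 4).
- We prove that approximating the long-run exploration-conscious value of a POMDP is EXPTIME-complete (Theorem 5).

## 2. Preliminaries

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$ of states, actions and observations, a kernel $P(s',o\mid s,a)$ and rewards $r(s,a)\in[0,1]$. Let $n=|\mathcal S|$, and let $p$ be the smallest positive entry of $P$. After each step the agent sees the *letter* $\ell=(a,o)$, where $a$ is the executed action. Put $M_\ell(s,s')=P(s',o\mid s,a)$. For a word $w$, let $M_w$ be the product of these matrices. *Recurrent classes* refer to the graph with an edge $s\to s'$ whenever some $M_\ell(s,s')>0$.

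Beliefs are probability row vectors, and $e_s$ is the point mass at $s$. For vectors and matrices, $\|\cdot\|$ is the sum of the absolute values of the entries. The Bayes update is $b\cdot w=bM_w/\|bM_w\|$, and $b_t$ is the belief at time $t$.

An *exploration mechanism* is a finite list of distributions on $\mathcal A$, all of whose entries are at least some $\kappa>0$. At each step the agent picks one, and the action is drawn from it. The $\alpha$-optimal criterion of Shani et al. uses the list $(1-\alpha)e_a+\alpha\pi_0$, $a\in\mathcal A$. It qualifies whenever $\alpha>0$ and $\pi_0$ has full support.

A *policy* maps words to the convex hull $X$ of the list. More generally, an *exploring behavior* $\sigma$ maps words to distributions on $\mathcal A$ with entries at least $\kappa$. Let $\sigma(w)$ be the product of its action probabilities along $w$, and write
$$\langle f(w)\rangle_t=\sum_{|w|=t}\sigma(w)f(w).$$
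From belief $b$, the word $w$ has probability $\sigma(w)\|bM_w\|$. Hence
$$\langle\|xM_w\|\rangle_t\le\|x\|\ \text{ with equality if }x\ge0,\qquad \langle\|M_w\|\rangle_t=n.\tag{1}$$

We treat zero-sum games at the same time. Here $\mathcal A=\mathcal A_1\times\mathcal A_2$, each player has a mechanism, and both see every letter. A pair of policies gives an exploring behavior with $\kappa=\kappa_1\kappa_2$. Define
$$\Phi(q)=\max_{x\in X_1}\min_{y\in X_2}\sum_{a_1,a_2}x(a_1)y(a_2)q(a_1,a_2).$$
A POMDP is the case $|\mathcal A_2|=1$.

Let $V_N(b)$ be the value of the total reward over $N$ steps. Let $v_\lambda(b)$ be the value of $\lambda\sum_t(1-\lambda)^tr_t$, for $\lambda\in(0,1]$. Extend $v_\lambda$ homogeneously to vectors $x\ge0$, and extend $r$ linearly. The usual Bellman equation holds:
$$v_\lambda(x)=\Phi\Big(a\mapsto\lambda r(x,a)+(1-\lambda)\sum_ov_\lambda(xM_{ao})\Big).\tag{2}$$
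Playing optimally in (2) at each belief defines a stationary *$\lambda$-optimal policy*. Payoffs of fixed policies are linear in $x$ with coefficients in $[0,1]$, so $v_\lambda$ and $V_N/N$ are 1-Lipschitz.

For rational data, $L$ denotes the total bit length of the input, including the mechanism and any requested accuracy. A constant is called *exponential* if it is at most $2^{\mathrm{poly}(L)}$, for a universal polynomial. For real data, the same constants are simply finite.

## 3. The long-run exploration-conscious criterion

In this section we study the *gain* $g(b)=\lim_N V_N(b)/N$. We first describe the beliefs that persist under exploration. We then use this description to show that the limit exists and to bound its rate.

### 3.1 What the belief can remember

**Definition 1.** States $s,s'$ *meet* if $M_w(s,s'')>0$ and $M_w(s',s'')>0$ for some word $w$ and state $s''$. Two nonnegative vectors are *apart* if no state in the support of one meets a state in the support of the other. Beliefs $x,y$ are *equivalent* if $\|xM_w\|=\|yM_w\|$ for all $w$.

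Vectors that are apart have disjoint supports and remain apart after multiplication by $M_w$. Equivalent beliefs cannot be distinguished by observations.

**Definition 2.** Let $Z$ be a recurrent class. Consider tuples $\mu=(\mu_1,\dots,\mu_k)$ of pairwise apart, pairwise equivalent beliefs, with $\mu_1$ supported in $Z$. A *$Z$-frame* is such a tuple of the largest possible size, $k=k_Z\le n$.

The components of a frame play the role of the cups. Write $\|\mu M_w\|$ for the common value of the $\|\mu_iM_w\|$. If it is positive, the componentwise update $\mu\cdot w$ is again a $Z$-frame. For a probability vector $c$, put $c\mu=\sum_ic_i\mu_i$. Then
$$(c\mu)\cdot w=c(\mu\cdot w),$$
so the weights $c$ never change. We also write $\|\mu-\nu\|=\max_i\|\mu_i-\nu_i\|$.

The following contraction is the basis of our results (see proof in Appendix A).

**Proposition 1.** *There is an exponential constant $T$ such that, for every exploring behavior, frame $\mu$, vector $x$ and $t\ge0$,*
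$$\Big\langle\sqrt{\|\mu M_w\|\operatorname{dist}(xM_w,\operatorname{span}\mu M_w)}\Big\rangle_t\le2^{-\lfloor t/T\rfloor}\sqrt{\operatorname{dist}(x,\operatorname{span}\mu)}.$$

Next we select frames that communicate with each other. The *pattern* of a frame is the tuple of its supports. There are at most $D=(n+1)^n$ patterns of $Z$-frames. If $\mu$ has pattern $Q$, the pattern of $\mu\cdot\ell$ depends only on $Q$ and $\ell$; call it $Q\cdot\ell$. Draw an edge $Q\to Q'$ between patterns if $Q'\subseteq Q\cdot\ell$ componentwise for some $\ell$. Fix a closed strongly connected component of this graph, and let $F_Z$ be the set of frames with pattern in it. Finally, put
$$\Omega=\{c\mu:\ Z\text{ a recurrent class},\ \mu\in F_Z,\ c\text{ a probability vector}\}.$$

The set $F_Z$ is closed under updates. It is also closed under passing to subpatterns, since every pattern in the component has a predecessor there. Equivalence is a linear condition that can be tested on words of length $n^2$ (Appendix A). Thus the frames with pattern contained in a given $Q$ form a polytope of dimension less than $n$, and $F_Z$ is a finite union of such polytopes.

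Let $n\beta$ be the smallest positive entry of any vertex of these polytopes. By Cramer's rule, $1/\beta$ is exponential. Averaging at most $n$ vertices gives a frame $\mu^Q$ of pattern exactly $Q$ whose positive entries are at least $\beta$.

**Lemma 2.** *The following hold under every exploring behavior.*

1. *If $\mu,\nu$ are $Z$-frames and the pattern of one contains that of the other, then*
$$\big\langle\min(\|\mu M_w\|,\|\nu M_w\|)\,\|\mu\cdot w-\nu\cdot w\|\big\rangle_t\le2n\,2^{-\lfloor t/T\rfloor}.$$
2. *There is an exponential constant $T_1$ such that, from any initial belief, $\mathbb E\operatorname{dist}(b_t,\Omega)\le\varepsilon$ whenever $0<\varepsilon\le1$ and $t\ge T_1\log(2/\varepsilon)$.*

The proof is in Appendix B.

### 3.2 Performance bounds over long horizons

On $\Omega$, the long-run value depends only on $Z$ and $c$ (see proof in Appendix C).

**Proposition 3.** *There is a constant $K_0$, with $\log K_0$ exponential, such that for all $Z,c,\lambda$ and $\mu,\nu\in F_Z$,*
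$$|v_\lambda(c\mu)-v_\lambda(c\nu)|\le K_0\lambda\log(2/\lambda).$$

Together with Lemma 2, this gives our first main result (see proof in Appendix D).

**Theorem 4.** *Consider any finite POMDP or zero-sum game as in Section 2, with any exploration mechanisms. The gain $g$ exists. There is a constant $K$, with $\log K$ exponential, such that for all $b$, $N\ge1$ and $\lambda\in(0,1]$:*

1. *$|V_N(b)-Ng(b)|\le K\log(2N)$ and $|v_\lambda(b)-g(b)|\le K\lambda\log(2/\lambda)$.*
2. *Against every opponent, the maximizer's $\lambda$-optimal policy has expected $N$-step reward at least $Ng(b)-K(\lambda N+1)\log(2/\lambda)$. The symmetric bound holds for the minimizer. Thus $g$ is a uniform value.*
3. *For rational data, $g(b)$ can be approximated in doubly exponential time.*

The logarithm in the bound on $V_N$ is necessary. Consider a POMDP with one observation and two actions, *safe* and *work*. It starts with equal probability in a transient state or in an absorbing state that pays 1 for *work*. The transient state is left with probability $1/2$ at each step. On leaving, *safe* leads to an absorbing state that always pays 1, and *work* to one that never pays. There are no other rewards.

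At time $t=0,1,\dots$, the action *safe* contributes $A_t=2^{-t-2}(N-t-1)$ to the total reward, and *work* contributes $1/2$. With uniform exploration at rate $\alpha$,
$$V_N=\sum_{t<N}\Big[(1-\tfrac\alpha2)\max(A_t,\tfrac12)+\tfrac\alpha2\min(A_t,\tfrac12)\Big]=(1-\tfrac\alpha2)N-\tfrac{1-\alpha}2\log_2N+O(1).$$

## 4. Algorithms

For POMDPs we determine the complexity exactly (see proof in Appendix F).

**Theorem 5.**

1. *Given a rational POMDP, exploration mechanism, belief $b$ and accuracy $\varepsilon$, one can compute $g(b)$ to within $\varepsilon$ in time $2^{\mathrm{poly}(L)}$.*
2. *Fix any rational $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2)$. Under uniform exploration at rate $\alpha$, it is EXPTIME-hard to distinguish $g(b)\ge1-\varepsilon$ from $g(b)\le\varepsilon$, even with two actions.*

### 4.1 A finite surrogate MDP

Two difficulties arise in the first claim. The horizon supplied by Theorem 4 is doubly exponential. Also, rounding beliefs would slowly corrupt the weights $c$. We therefore hold $c$ fixed, round only the frame, and solve the resulting finite MDP directly.

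For $0<\delta\le1/5$, put two frames of $F_Z$ in the same *$\delta$-cell* if they have the same pattern and corresponding positive entries lie between the same consecutive powers of $1+\delta/2$. Linear programming finds a rational frame in each nonempty cell. Write $[\mu]$ for the chosen frame in the cell of $\mu$. For $\mu$ of pattern $Q$, put
$$\operatorname{mix}(\mu)=(1-\lambda)\mu+\lambda\mu^Q.$$

The surrogate MDP $\widehat{\mathcal M}_{Z,c}$ has parameters $\lambda,\delta,t$ and states $(j,\nu)$ with $0\le j<t$. It starts at some $(0,[\mu^Q])$. In state $(j,\nu)$ the agent picks a listed distribution, an action $a$ is drawn from it, and the reward is $r(c\nu,a)$. Then $o$ is drawn with probability $\|\nu M_{ao}\|$. The next state is
$$(j+1,[\nu\cdot ao])\ \text{ if }j<t-1,\qquad(0,[\operatorname{mix}(\nu\cdot ao)])\ \text{ if }j=t-1.$$

**Proposition 6.** *For $\varepsilon<1/8$, one can choose $\lambda,\delta,t$ so that $\widehat{\mathcal M}_{Z,c}$ is constructible in exponential time and its optimal gain is within $O(\varepsilon)$ of $g(c\mu)$ for every $\mu\in F_Z$. The implied constant is absolute.*

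The proof is in Appendix E. It leads to the following procedure.

> **Algorithm 1: Exploration-conscious gain**
>
> 1. Compute the sets $F_Z$ and a rational $\varepsilon$-net $\mathcal N$ of points $c\mu\in\Omega$.
> 2. For each pair $(Z,c)$ used in $\mathcal N$, compute the optimal gain $\hat g_{Z,c}$ of $\widehat{\mathcal M}_{Z,c}$.
> 3. Set $U(x)=\max_{c\mu\in\mathcal N}\big(\hat g_{Z,c}-\|x-c\mu\|\big)$ and $t_1=\lceil T_1\log(2/\varepsilon)\rceil$.
> 4. **Return** the maximum of $\mathbb E\,U(b_{t_1})$ over policies, computed by backward induction on a belief grid of mesh $\varepsilon/t_1$.

### 4.2 Decaying the exploration rate

Write $g_\alpha$ for the gain under uniform exploration at rate $\alpha$, so that $g_0$ is the ordinary gain. One might try to recover $g_0$ by making $\alpha$ small. Even when this converges, one cannot compute how small $\alpha$ must be (see proof in Appendix G).

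**Proposition 7.** *No algorithm, given a rational POMDP and a belief $b$ with $\lim_{\alpha\to0}g_\alpha(b)=g_0(b)$, always returns a rational $\alpha>0$ with $g_0(b)-g_\alpha(b)\le1/4$.*

## 5. Relation to existing work

Our criterion is that of Shani et al. (2019), applied to beliefs and long horizons. In games it is the perturbation of Selten (1975), with the tremble probability held fixed.

For the ordinary criterion, POMDPs have a uniform value (Rosenberg et al., 2002) and nearly optimal finite-memory policies (Chatterjee et al., 2022). Neither fact yields an approximation algorithm. Chatterjee et al. (2024, 2026) proved existence and approximability of the uniform value for ergodic blind games, and for games satisfying an effective Doeblin condition on beliefs. That condition makes the value independent of the prior, and it fails for the cups even under exploration. Asadi et al. (2026) proved EXPTIME-completeness for revealing POMDPs. These results allow all policies in a subclass of models. Ours allow all models and require the policies to explore.

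The persistence of memory in filters goes back to Kaijser (1975); see also Chigansky and van Handel (2010). Golowich et al. (2022) obtained quantitative filter stability under an observability assumption. Frames are classical analogues of the dark subspaces of Maassen and Kümmerer (2006). Benoist et al. (2024) proved exponential convergence to dark subspaces for uncontrolled, irreducible quantum trajectories. We borrow from that literature the idea of deriving exponential decay from a submultiplicative quantity. Here we need a rate that is explicit and uniform over adaptive behaviors. The linear-programming gap in Lemma 9 follows an idea of Kiefer and Sistla (2016).

Relative perturbation bounds for finite models, such as that of Solan (2003), lose a factor of the number of states. They do not give Proposition 6, because refining the grid adds states. Our proof instead loses only the size of a fixed coarse grid. The hardness proof combines the secret tape cell of Reif (1984) with the interactive proofs of Goldwasser et al. (2015).

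## 6. Summary

We showed that exploration at any positive rate makes the long-run value of every finite POMDP computable, and that approximating it is EXPTIME-complete. It also gives every zero-sum game with public signals a uniform value. This answers the question of Shani et al. for partially observed, long-run problems. We make no claim about a speedup for fully observed, discounted ones.

Our proofs use the fact that executed actions are observed. They do not cover unrecorded action noise or games with private signals. We also leave open whether $K$ can be made singly exponential, and whether games can be solved in exponential time.

## Appendix A. Proof of Proposition 1

Put $m=n^2$ and $\rho=(\kappa p)^m$. We use three elementary facts.

- States that meet do so by a word of length exactly $m$. Take a shortest path in the graph on pairs of states and extend it.
- Every state reaches a recurrent state by a word of length $m$. Thus, under an exploring behavior, the state at time $t$ is transient with probability at most $(1-\rho)^{\lfloor t/m\rfloor}$.
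- Equivalence can be tested on words of length $m$. The spaces $\operatorname{span}\{M_w\mathbf 1:|w|\le j\}$ stabilize by $j=n-1$, and $M_w\mathbf 1=\sum_oM_wM_{ao}\mathbf 1$ for every $a$.

The first lemma says that states which meet come to carry the same information about the past.

**Lemma 8.** *Let $0<\eta<1$. For every exploring behavior there are a time $t\le\mathrm{poly}(n,1/\rho,1/\eta)$ and matrices $B_w$, $|w|=t$, with $\langle\|M_w-B_w\|\rangle_t\le\eta$. Each has the form $B_w=\sum_ju_jx_j$, where the $u_j$ are probability column vectors. The $x_j$ are nonzero, nonnegative, pairwise apart row vectors, each supported in one recurrent class, with $\sum_j\|x_j\|\le\|M_w\|$.*

*Proof.* Write column $s$ of $M_w$ as $z_w(s)u_w(s)$, where $z_w(s)\ge0$ and $u_w(s)$ is a probability vector. With $|\cdot|_2$ the Euclidean norm, set
$$E_t=\Big\langle\sum_sz_w(s)|u_w(s)|_2^2\Big\rangle_t\in[0,n].$$
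The vector $u_{ww'}(s'')$ is the mean of the $u_w(s)$ with weights $z_w(s)M_{w'}(s,s'')$. The variance identity and (1) give
$$E_t-E_{t+m}=\sum_{|w|=t,\,|w'|=m}\sigma(ww')\sum_{s,s''}z_w(s)M_{w'}(s,s'')\,|u_w(s)-u_{ww'}(s'')|_2^2.$$

Fix $\zeta>0$. Call $s$ *heavy* for $w$ if it is recurrent and $z_w(s)>\zeta\|M_w\|$. Let $d_w$ be the largest value of $|u_w(s)-u_w(s')|_2$ over heavy states that meet, or zero if there are none. Keeping only a meeting word for the maximizing pair gives
$$E_t-E_{t+m}\ge\tfrac12\rho\zeta\,\langle\|M_w\|d_w^2\rangle_t.$$
For any integer $I\ge1$, some $t\in\{Im,(I+1)m,\dots,(2I-1)m\}$ has $E_t-E_{t+m}\le n/I$. Fix this $t$.

Form $B_w$ as follows. Erase the columns that are not heavy. Join two heavy states if they meet, and in each connected component replace all the $u_w(s)$ by one of them. This changes each $u_w(s)$ by at most $n^{3/2}d_w$ in $\|\cdot\|$. Let $x_j$ be $z_w$ restricted to component $j$. Recurrent states that meet lie in the same class, so $B_w$ has the required form. By Cauchy–Schwarz,
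$$\langle\|M_w-B_w\|\rangle_t\le n(1-\rho)^I+n^2\zeta+n^{5/2}\sqrt{2/(I\rho\zeta)}.$$
Take $\zeta=\eta/(3n^2)$ and a sufficiently large $I=\mathrm{poly}(n,1/\rho,1/\eta)$. ∎

The second lemma says that a tuple larger than a frame loses a component.

**Lemma 9.** *There is $\epsilon_0>0$, with $1/\epsilon_0$ exponential, such that the following holds. Let $k=k_Z$, and let $x_1,\dots,x_{k+1}\ge0$ be pairwise apart, with $x_1$ supported in $Z$. Under every exploring behavior,*
$$\Big\langle\prod_i\|x_iM_w\|^{1/(k+1)}\Big\rangle_t\le(1-\epsilon_0)^{\lfloor t/m\rfloor}\prod_i\|x_i\|^{1/(k+1)}.$$

*Proof.* By homogeneity, assume that the $x_i$ are beliefs. By maximality of $k_Z$ they are not all equivalent, so
$$\max_{i,j,\,|w|=m}\big|\,\|x_iM_w\|-\|x_jM_w\|\,\big|>0.$$
The admissible tuples form a finite union of products of simplices. On each, the minimum of this expression is the positive value of a linear program with at most $n+1$ variables. For rational data its coefficients have $\mathrm{poly}(L)$ bits. Hence the expression is at least some $\Delta\in(0,1]$ with $1/\Delta$ exponential.

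Let $P_i(w)=\sigma(w)\|x_iM_w\|$, a probability distribution on words of length $m$. For any $i,j$, the arithmetic mean of $P_1(w),\dots,P_{k+1}(w)$ exceeds their geometric mean by at least $(\sqrt{P_i(w)}-\sqrt{P_j(w)})^2/(k+1)$. To see this, replace $P_i(w)$ and $P_j(w)$ by their geometric mean. For some $i,j,w$, this excess is at least $\epsilon_0=\kappa^{2m}\Delta^2/(4(n+1))$.

Summing over $w$ proves the case $t=m$. The hypotheses are preserved by $M_w$, so we may iterate. Leftover steps do not increase the left side, by the inequality of means. ∎

We now prove the proposition. Let $\mu$ be a $Z$-frame, $k=k_Z$ and $\eta=1/(20n(n+1))$.

**Approximation of rank $k$.** Split a word of length $T$ as $w=w_1w_2$, where $|w_1|$ is the time given by Lemma 8. Write $B_{w_1}M_{w_2}=\sum_ju_jy_j$ with $y_j=x_jM_{w_2}$. Consider the sets of $k+1$ indices that contain an index whose $x_j$ is supported in $Z$. Let $\Pi_w$ be the sum, over these sets, of the geometric mean of the $\|y_j\|$. By Lemma 9,
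$$\langle\Pi_w\rangle_T\le n2^n(1-\epsilon_0)^{\lfloor|w_2|/m\rfloor}\le\eta$$
for an exponential $T$ that does not depend on $\sigma$. Put
$$\xi_w=\|M_w-B_{w_1}M_{w_2}\|+n\Pi_w.$$
By (1), $\langle\xi_w\rangle_T\le(n+1)\eta$.

Let $B'$ be the sum of the terms $u_jy_j$ with $\|y_j\|>\Pi_w$. Then $\|M_w-B'\|\le\xi_w$. Suppose that $\|\mu M_w\|>2\xi_w$. Since $\mu_1M_w$ is supported in $Z$, some retained $y_j$ is supported in $Z$. By the definition of $\Pi_w$, at most $k$ terms are then retained, so $B'$ has rank at most $k$.

**The frame spans the rows.** Under the same supposition, the disjointness of supports gives, for all $z\in\mathbb R^k$,
$$\Big\|\sum_iz_i\mu_iB'\Big\|\ge\|z\|(\|\mu M_w\|-\xi_w)\ge\tfrac12\|z\|\,\|\mu M_w\|.$$
Thus the $\mu_iB'$ form a basis of the row space of $B'$. Each row of $B'$ has norm at most $2\|M_w\|$, so its coefficients satisfy $\|z\|\le4\|M_w\|/\|\mu M_w\|$. The corresponding row of $M_w$ is within $(1+\|z\|)\xi_w$ of $\operatorname{span}\mu M_w$. Writing $R_w=\max_s\operatorname{dist}(e_sM_w,\operatorname{span}\mu M_w)$, we obtain
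$$\|\mu M_w\|R_w\le5\xi_w\|M_w\|.$$
This also holds when $\|\mu M_w\|\le2\xi_w$, because $R_w\le\|M_w\|$.

**Contraction.** By Cauchy–Schwarz,
$$\big\langle\sqrt{\|\mu M_w\|R_w}\big\rangle_T\le\sqrt{5n(n+1)\eta}=\tfrac12.$$
Subtracting from $x$ its nearest point in $\operatorname{span}\mu$ shows that
$$\operatorname{dist}(xM_w,\operatorname{span}\mu M_w)\le R_w\operatorname{dist}(x,\operatorname{span}\mu).$$
This proves the case $t=T$. Iterate with the frame $\mu\cdot w$ and the vector $xM_w$. Leftover steps do not increase the left side, by Cauchy–Schwarz and (1). ∎

## Appendix B. Proof of Lemma 2

For beliefs $x,y$ and real $\theta$ we have $|1-\theta|\le\|y-\theta x\|$. Hence
$$\|y-x\|\le2\|y-\theta x\|.\tag{3}$$

**First claim.** For $i\ne j$, the vectors $\nu_i\cdot w$ and $\mu_j\cdot w$ have disjoint supports. By (3), $\|\nu_i\cdot w-\mu_i\cdot w\|\le2d_i$, where $d_i=\operatorname{dist}(\nu_i\cdot w,\operatorname{span}\mu M_w)\le1$. Moreover,
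$$\min(\|\mu M_w\|,\|\nu M_w\|)\,d_i\le\sqrt{\|\mu M_w\|\,\|\nu M_w\|\,d_i}.$$
Apply Proposition 1 with $x=\nu_i$, and sum over $i$.

**Second claim.** Let $\Omega^+$ be the set of nonnegative multiples of points of $\Omega$. The function $\operatorname{dist}(\cdot,\Omega^+)$ is homogeneous and 1-Lipschitz. By (3), $\operatorname{dist}(b,\Omega)\le2\operatorname{dist}(b,\Omega^+)$ for beliefs $b$. For $x\ge0$ and $\mu\in F_Z$, disjointness of supports gives $\operatorname{dist}(x,\Omega^+)\le\operatorname{dist}(x,\operatorname{span}\mu)$.

For each $s\in Z$ there is $\mu^s\in F_Z$ with $\mu^s_1(s)\ge p^n/n$. Indeed, take any frame in $F_Z$ and a state of mass at least $1/n$ in its first component, and follow a shortest word from that state to $s$.

Let $x$ be a belief supported on recurrent states. For each $w$, some recurrent $s$ satisfies $\|xM_w\|\le np^{-n}\|\mu^sM_w\|$. For this $s$,
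$$\operatorname{dist}(xM_w,\Omega^+)\le\sqrt{np^{-n}\|\mu^sM_w\|\operatorname{dist}(xM_w,\operatorname{span}\mu^sM_w)}.$$
Summing Proposition 1 over $s$ gives
$$\langle\operatorname{dist}(xM_w,\Omega^+)\rangle_t\le n^{3/2}p^{-n/2}2^{-\lfloor t/T\rfloor}.$$
From a general belief, first run $\lfloor t/2\rfloor$ steps and discard the transient mass. Its expectation is at most $(1-\rho)^{\lfloor t/(2m)\rfloor}$. Apply the last display to the remaining steps. Both errors decay geometrically on an exponential time scale, which gives $T_1$. ∎

## Appendix C. Proof of Proposition 3

Write $v=v_\lambda$.

**Lemma 10.** *For $x,y\ge0$ of mass at most one and $t\ge0$, some exploring behavior satisfies*
$$v(x)-v(y)\le2\lambda t+\langle v(xM_w)-v(yM_w)\rangle_t.$$

*Proof.* By (2), $v(x)$ is within $\lambda\|x\|$ of $\Phi(a\mapsto\sum_ov(xM_{ao}))$. Also $\Phi(q)-\Phi(q')\le\sum_a\sigma(a)(q-q')(a)$, where $\sigma$ combines the maximizer's optimal choice for $q$ with the minimizer's optimal choice for $q'$. Induct on $t$, using (1). ∎

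Put $f(\mu)=v(c\mu)$, a 1-Lipschitz function on the compact set $F_Z$. Let $\omega=\max f-\min f$ and $\chi=\beta(\kappa p)^D$. Fix $\mu^*\in F_Z$.

**Reaching a common part.** Let $\mu\in F_Z$. By Carathéodory's theorem, $\mu$ is a convex combination of at most $n$ vertices. Its entries are therefore at least $\beta$ on the pattern of one of them. Follow a path of length at most $D$ in the pattern graph, from that pattern to the pattern of $\mu^*$. After $j$ letters, the unnormalized entries are at least $\beta p^j$ on the current pattern of the path. The resulting word $w$ has probability at least $\chi$ under every exploring behavior, and $\mu\cdot w\ge\chi\mu^*$ entrywise.

Apply this to a maximizer and a minimizer of $f$, obtaining frames $\mu',\nu'\ge\chi\mu^*$. Lemma 10, with $y=0$ and with $x=0$ respectively, gives
$$\max f-f(\mu')\le2\lambda D/\chi,\qquad f(\nu')-\min f\le2\lambda D/\chi.$$

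**Coupling.** Apply Lemma 10 to $c\mu'$ and $c\nu'$. The weights $\|\mu'M_w\|$ and $\|\nu'M_w\|$ both dominate $\chi\|\mu^*M_w\|$, and $\langle\chi\|\mu^*M_w\|\rangle_t=\chi$. On this common part, compare both frames with $\mu^*\cdot w$ using Lemma 2. The remaining weights contribute at most $(1-\chi)\omega$. Thus
$$\omega-4\lambda D/\chi\le f(\mu')-f(\nu')\le2\lambda t+4n\,2^{-\lfloor t/T\rfloor}+(1-\chi)\omega.$$
Take $t=T\lceil\log_2(2/\lambda)\rceil$ and solve for $\omega$. Since $\log(1/\chi)$ is exponential, the claim follows. ∎

## Appendix D. Proof of Theorem 4

Write $v=v_\lambda$, $\omega=K_0\lambda\log(2/\lambda)$ and $t_0=\lceil T_1\log(2/\lambda)\rceil$. Compare $b_{t_0}$ with a nearest point $c\mu\in\Omega$. All updates of $c\mu$ have values within $\omega$ of $v(c\mu)$. By (1), Lemma 2 and the Lipschitz property, every exploring behavior therefore satisfies
$$|\mathbb Ev(b_t)-\mathbb Ev(b_{t_0})|\le\omega+2\lambda\qquad(t\ge t_0).\tag{4}$$

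Let the maximizer use the $\lambda$-optimal policy. Against any opponent, (2) gives
$$\mathbb Ev(b_t)\le\lambda\mathbb Er_t+(1-\lambda)\mathbb Ev(b_{t+1}).$$
It follows that $\mathbb Ev(b_{t_0})\ge v(b)-\lambda t_0$, and that
$$\mathbb Er_t\ge\mathbb Ev(b_{t+1})+\frac{\mathbb Ev(b_t)-\mathbb Ev(b_{t+1})}{\lambda}.$$
Sum over $t_0\le t<N$ and use (4). With $e_\lambda=\lambda t_0+\omega+2\lambda$, we get
$$\sum_{t<N}\mathbb Er_t\ge N(v(b)-e_\lambda)-e_\lambda/\lambda.\tag{5}$$
For $N\le t_0$ the right side is nonpositive, so (5) holds for all $N$. The symmetric argument for the minimizer yields
$$|V_N(b)/N-v_\lambda(b)|\le e_\lambda\big(1+1/(\lambda N)\big).$$

Since $e_\lambda\to0$, the gain exists and $|g-v_\lambda|\le e_\lambda$. Taking $\lambda=1/N$ completes the first claim, and (5) gives the second.

For the third claim, take a doubly exponential $N$ with $K\log(2N)/N\le\varepsilon$. Compute $V_N$ by backward induction on a belief grid of mesh $\varepsilon/N$, rounding values to precision $\varepsilon$. Each step solves a matrix game and adds error $O(\varepsilon)$, so the error in $V_N/N$ is $O(\varepsilon)$. ∎

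## Appendix E. Proof of Proposition 6

By Proposition 3, $g(c\mu)$ is constant on $F_Z$. Call this constant $g$. All implied constants below are absolute.

**Parameters.** Choose $\lambda$, with $\log(1/\lambda)$ exponential, so that $|v_\lambda(c\mu)-g|\le\varepsilon$ on $F_Z$. The frames whose positive entries are at least $\tau$ occupy at most $D\cdot O(\delta^{-1}\log(2/\tau))^n$ of the $\delta$-cells.

Call a $(1/5)$-cell *coarse* if it contains a frame whose positive entries are at least $\lambda\beta$. Let $J$ be an exponential upper bound on the number of coarse cells. Choose an exponential integer $t\ge1/\varepsilon$ with $2n\,2^{-\lfloor t/T\rfloor}\le\lambda$, and set
$$\eta=\varepsilon/J,\qquad\iota=\eta/(8t),\qquad\delta=\eta/(32t^3).$$
Reachable frames of $\widehat{\mathcal M}_{Z,c}$ have positive entries at least $\lambda\beta(p/2)^t$. So the number of states, their bit lengths and the construction time are exponential.

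Put $h(\mu)=(1-\lambda)v_\lambda(c\mu)/\lambda$, which is bounded and $(1/\lambda)$-Lipschitz. Run any policy for $t$ steps in the POMDP from $c\mu$. Let $w$ be the word produced and $R=\sum_{j<t}r(b_j,a_j)$. By (2),
$$\mathbb E[R+h(\mu\cdot w)]\le h(\mu)+t(g+\varepsilon).\tag{6}$$
For the $\lambda$-optimal policy, the reverse inequality holds with $g-\varepsilon$ in place of $g+\varepsilon$.

**Comparison over one block.** For frames of the same pattern, let $d(\mu,\nu)$ be the logarithm of the largest entrywise ratio divided by the smallest. This is Hilbert's projective metric. Since the ratios lie on both sides of 1, we have $e^{-d}\nu\le\mu\le e^d\nu$. Updates and $\operatorname{mix}$ do not increase $d$, and $d(\mu,[\mu])\le\delta$.

At the start of each block of $t$ steps, we attach to the surrogate state $(0,\nu)$ a *shadow* frame $\mu$. Its positive entries are at least $\lambda\beta$, and $d(\mu,\nu)\le t\delta$. The first shadow is $\mu^Q$. If the block produces $w$, the next shadow is $\mu^+=\operatorname{mix}(\nu\cdot w)$. There are $t$ roundings in a block, so both properties persist.

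Fix a policy for the block, as a function of the letters produced so far. Let $\widehat{\mathbb E}$ and $\widehat R$ denote expectation and total reward in the surrogate. Let $\mathbb E$ and $R$ refer to the POMDP started from $c\mu$. Put
$$H=h(\mu\cdot w),\qquad Y=H-h(\mu),\qquad y=\mathbb EY.$$

Throughout the block, the surrogate frame is within $d$-distance $2t\delta$ of the updated shadow. The likelihood ratio between the two laws of $w$ thus lies in $[1-\iota,1+\iota]$, and $|\widehat{\mathbb E}\widehat R-\mathbb ER|=O(1)$. By Lemma 2, $\widehat{\mathbb E}\|\nu\cdot w-\mu\cdot w\|\le2\lambda$, so $\widehat{\mathbb E}|h(\mu^+)-H|=O(1)$. For any 2-Lipschitz $\psi$, define
$$\Xi(\psi)=\widehat{\mathbb E}[\widehat R+\psi(h(\mu^+))]-\psi(h(\mu)).$$
The preceding estimates give
$$\big|\Xi(\psi)-\mathbb E[R+\psi(H)-\psi(h(\mu))]\big|\le2\iota\,\mathbb E|Y|+O(1).\tag{7}$$

**Bounding the fluctuation.** So far $\mathbb E|Y|$ has only a doubly exponential bound, so (7) does not suffice. Let $\theta_j$ be the infimum of $h$ on coarse cell $j$. Let $\theta\le h(\mu)$ be this infimum for the cell of $\mu$, and put $G=\mathbb E(\theta-H)_+$.

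Take any $\mu'$ in that cell and run the same policy from $c\mu'$, with expectation $\mathbb E'$. The likelihood ratio against the start $c\mu$ lies in $[3/4,5/4]$. By (6) and Lemma 2,
$$h(\mu')+2t\ge\mathbb E'h(\mu'\cdot w)\ge\mathbb E'H-2\ge h(\mu)+y-\tfrac14\mathbb E|Y|-2.$$
Taking the infimum over $\mu'$ gives $h(\mu)-\theta\le\frac14\mathbb E|Y|-y+4t$. Also,
$$\mathbb E|Y|=y+2\mathbb E(-Y)_+\le y+2G+2(h(\mu)-\theta).$$
Together these imply $\mathbb E|Y|\le4G-2y+16t$. The right side of (7) is therefore at most
$$\eta G-4\iota y+O(1).\tag{8}$$

**Absorbing the fluctuation.** Define
$$\psi_\pm(u)=u\pm\eta\sum_j(\theta_j-u)_+.$$
Their slopes lie in $[1-\varepsilon,1+\varepsilon]$. Keep the term of the cell of $\mu$, and bound each other term $(\theta_j-u)_+$ below by a supporting line at $h(\mu)$. This gives $s_\pm\in[1-\varepsilon,1+\varepsilon]$ such that
$$\mathbb E\psi_-(H)-\psi_-(h(\mu))\le s_-y-\eta G,\qquad\mathbb E\psi_+(H)-\psi_+(h(\mu))\ge s_+y+\eta G.$$
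The terms in $G$ cancel against (8), leaving
$$\Xi(\psi_-)\le\mathbb ER+(s_--4\iota)y+O(1),\qquad\Xi(\psi_+)\ge\mathbb ER+(s_++4\iota)y-O(1).$$

Both coefficients of $y$ are positive and within $2\varepsilon$ of 1. By (6), $y\le t(g+\varepsilon)-\mathbb ER$, and this upper bound has absolute value at most $2t$. Since $t\ge1/\varepsilon$, every policy satisfies
$$\Xi(\psi_-)\le t(g+O(\varepsilon)).$$
Likewise, the $\lambda$-optimal policy for the shadow satisfies $\Xi(\psi_+)\ge t(g-O(\varepsilon))$.

Sum these inequalities over blocks. The terms $\psi_\pm\circ h$ are bounded and telescope. So no policy in the surrogate has gain above $g+O(\varepsilon)$, and some history-dependent policy has gain at least $g-O(\varepsilon)$. Dependence on history does not raise the optimal gain of a finite MDP, which completes the proof. ∎

## Appendix F. Proof of Theorem 5

### F.1 The upper bound

We analyze Algorithm 1. The numbers $k_Z$, the patterns, their graph and the vertices are found by enumerating supports and solving linear programs of exponential size. Gridding $c$ and the convex combinations of at most $n$ vertices gives a net of exponential size. The optimal gain of a finite MDP is computable in polynomial time by linear programming (Puterman, 1994, Chapter 9). Step 2 therefore takes exponential time.

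Since $g$ is 1-Lipschitz, Proposition 6 gives, for every belief $x$,
$$|U(x)-g(x)|\le O(\varepsilon)+2\operatorname{dist}(x,\Omega).$$
Letting $\lambda\to0$ in (2) and iterating shows that $g(b)=\max_\sigma\mathbb Eg(b_{t_1})$, where the maximum is over policies. By Lemma 2, $\max_\sigma\mathbb EU(b_{t_1})$ is within $O(\varepsilon)$ of $g(b)$.

The homogeneous extension of $U$ is $O(1)$-Lipschitz, and backward induction preserves its Lipschitz constant by (1). Rounding beliefs and values to precision $\varepsilon/t_1$ thus adds total error $O(\varepsilon)$. The grid and $t_1$ are of exponential size. Rescaling $\varepsilon$ proves the claim.

### F.2 The lower bound

Goldwasser et al. (2015) prove that every language in P has a public-coin interactive proof, with perfect completeness and soundness error $1/2$, whose verifier uses polynomial time and logarithmic space. The verifier checks a circuit one layer at a time and stores only the current claim and messages. By padding, every language in EXPTIME has such a verifier with $q$ tape cells and at most $2^q$ steps, where $q$ is polynomial in the input length. We may assume that $q$ is large, that the input starts on the tape, and that each step reads one tape symbol, one prover bit and one public coin.

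**Construction.** The POMDP simulates the verifier in repeated rounds. Its state holds the control state, the head position, the last coin, a secret index $i$ and the content of cell $i$. The index is drawn uniformly from $\{1,\dots,q\}$ at the start of each round. Everything except $i$ and that content is observed.

At each simulated step, the agent announces the symbol under the head and a prover bit, or else quits. The verifier proceeds according to the announcement. A false symbol at cell $i$, a rejection, a move off the tape or quitting leads to a *jail* state. Acceptance leads to a *prize* state, the only state with reward 1.

Put $\Lambda=4^q$. At each step the prize is left with probability $1/\Lambda$ and the jail with probability $1/\Lambda^2$, and a new round begins.

There are two actions. Each announced bit is the majority of $k$ executed actions, with $k$ odd. By Hoeffding's inequality, a repeated bit is corrupted with probability at most $e^{-k(1-\alpha)^2/2}$. Choose $k=O(q/(1-\alpha)^2)$ so that a run of $2^q$ simulated steps contains a corrupted bit with probability at most $\Lambda^{-2}$. The POMDP has polynomial size.

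**Inputs in the language.** The agent follows the honest prover and announces the true symbols. If it sees a corrupted bit, it attempts to quit until it succeeds. The expected time per round outside the prize is $O(k2^q)$, and the expected time in the prize is at least $\Lambda/2$. Hence $g\ge1-O(k2^{-q})$.

**Inputs outside the language.** Fix any policy and any past. By soundness, the next round accepts without a false announcement with probability at most $1/2$. Until the first false announcement, the history is independent of $i$, so that announcement is caught with probability $1/q$. The round therefore reaches jail with probability at least $1/(2q)$, and lasts at least $\Lambda^2$ steps with probability at least $1/(6q)$.

At most $N/\Lambda^2+1$ such long rounds start before time $N$. So the expected number of rounds started before time $N$ is at most $6q(N/\Lambda^2+1)$. Each has expected reward at most $\Lambda$, and hence $g\le6q/\Lambda$.

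For large $q$, the two cases give $g\ge1-\varepsilon$ and $g\le\varepsilon$. ∎

## Appendix G. Proof of Proposition 7

Let $a^*$ be the supremum of the acceptance probabilities of a rational probabilistic automaton. It is undecidable to distinguish $a^*>3/4$ from $a^*\le1/4$ (Madani et al., 2003).

View the automaton as a POMDP with one observation, and add two actions. *Check* sends accepting states to a new state with reward 1, and the other automaton states to a new state with reward 0. These two states are left only by *reset*, which restores the initial distribution from any state. There are no other rewards.

For any sequence of actions, the expected reward at each time is at most $a^*$. Hence $g_\alpha\le g_0\le a^*$. Conversely, consider the periodic policy that resets, plays a nearly optimal word, checks, and then waits for a long fixed time. As $\alpha\to0$, the probability that a period is disturbed tends to zero. Thus $g_\alpha\to g_0=a^*$.

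An $\alpha>0$ with $g_0-g_\alpha\le1/4$ would give $g_\alpha>1/2$ in the first case and $g_\alpha\le1/4$ in the second. Theorem 5 distinguishes these cases, so no algorithm finds such an $\alpha$. ∎
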